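# Test-Optional Admissions When Scores Take Effort

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dessein, Frankel, and Kartik (2025a) show that a college under social pressure can gain by making test scores optional. Their students are endowed with scores. This paper lets a student aim below her potential to save a small linear effort cost. Scores matter only for admission, and they contain noise of scale $\sigma$ from a symmetric class that includes the normal and the logistic. I determine the college's best payoff over all monotonic admissions policies, up to an error that vanishes with $\sigma$. For a fixed effort cost, however small, the gain from going test optional is $O(\sigma\log(1/\sigma))$. In the limit, a test-mandatory college earns at least the test-optional payoff of the original model. With normal noise it earns the payoff from unrestricted information design. But if the college is less selective than society and social pressure binds, the shortfall from that payoff has exact order $1/\sqrt{\log(1/\sigma)}$ under normal noise, and it does not vanish under logistic noise.

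## 1. Introduction

Many U.S. colleges leave it to applicants whether to send a standardized test score. This calls for an explanation, since a college that collects scores is free to ignore them. Dessein, Frankel, and Kartik (2025a), henceforth DFK, explain it by social pressure. A college pays a cost when "society" would have decided an application differently on the same information. Scores that nobody sees cannot be held against the college, so it may prefer to leave some of them unseen.

An optional test is a limited way to hide information, because it pools the students with low scores. A college that is less selective than society would rather pool the students it admits, so that the strong ones cover for the marginal ones. In DFK it can do so only by admitting everyone. How much better could the college do? And does it need an optional test at all?

The answers depend on where scores come from. DFK's students are endowed with theirs. To justify monotonic acceptance rules, however, DFK appeal to students' freedom to lower their scores. I let students use that freedom when they take the test. The endowed score becomes a student's *potential*, and she can aim at any level between zero and her potential. Aiming higher has a linear cost of scale $\eta$, and the cost is lower for abler students. Her score is her aim plus noise of scale $\sigma$, drawn from a class of symmetric log-concave distributions. She knows the college's policy and has no other use for her score. Preferences, social pressure, and the set of monotonic policies are as in DFK.

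There are three main findings.

First, the advantage of test optional vanishes as the test becomes precise. Students who cannot reach the cutoff stop trying, and their scores then say as little as a missing score would. Proposition 1 bounds the advantage by a constant times $\sigma\log(1/(\sigma\eta))$. With normal noise, the advantage survives only if $\eta$ is exponentially small in $1/\sigma^2$. Proposition 2 shows that this threshold is exact for a more selective college that reaches its first best in DFK.

Second, in the limit the test-mandatory college does at least as well as DFK's test-optional college, and sometimes strictly better. Students who can clear the cutoff aim only slightly above it, which partly pools them too. Proposition 3 identifies the limiting payoff. It implies that a testing mandate leaves the admitted class of a more selective college unchanged in the limit.

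Third, the improvement is bounded. An admitted student keeps a safety margin against bad luck, and an abler student keeps a wider one. The differences between margins shrink with the noise, but they need not shrink *relative* to it. The key lemma shows that no monotonic rule, randomized or not, brings students' aims closer together than a plain cutoff does. Proposition 4 draws the consequence for a less selective college on which social pressure binds. If the noise has exponential tails, the college stays a fixed distance below the information-design payoff, however precise the test. If the noise is normal, the shortfall is asymptotic to an explicit constant divided by $\sqrt{\log(1/\sigma)}$.

Section 5 examines two assumptions. A small outside prize for a good score restores DFK's payoffs, provided it is large relative to the effort cost. And a college that may reject students for scoring too well can approach the information-design payoff under every noise distribution in the class.

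**Related literature.** Dessein, Frankel, and Kartik (2025b) give conditions, allowing for test preparation, under which a college free of social pressure cannot gain from test optional. DFK obtain a gain with social pressure and no effort. The present paper has both. Information design (Kamenica and Gentzkow, 2011) provides the upper benchmark. Titova and Zhang (2025) study when verifiable messages reach such a benchmark.

The effort technology comes from signaling (Spence, 1973), with noise as in Matthews and Mirman (1983) and Carlsson and Dasgupta (1997). That students either just meet a standard or give up is familiar from Costrell (1994); see also Whitmeyer (2026). Frankel and Kartik (2019) show how incentives make scores reveal the cost of raising them.

The closest model is that of Si and Zhou (2026), who also use linear costs and additive noise. They derive the response to a single cutoff that I use below, and they study how precision affects screening and the information in scores. Their principal faces no social pressure. The contribution here is to bound what *every* monotonic policy must reveal, and thereby to solve the pressured college's problem.

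Three further ideas are borrowed. The comparison of signals in Lemma 4 follows Lehmann (1988). For normal noise, the inequality behind Lemma 2 is an integrated form of a gradient bound for normal mixtures (Jiang and Zhang, 2009). The distinction between bounded and unbounded likelihood ratios goes back, in incentive theory, to Mirrlees (1999).

## 2. An Illustrative Example

Let a student's potential $\theta$ be uniform on $[0,1]$. Admitting her is worth $\theta-\theta^c$ to the college and $\theta-\theta^s$ to society. The college also bears, one for one, society's expected gain from reversing its decision.

**A more selective college.** Let $\theta^c=0.7$ and $\theta^s=0.3$. Suppose first that scores equal potential. A test-mandatory college admits students above $0.5$ and earns $0.005$. A test-optional college does best by having students below $0.6$ withhold their scores and rejecting them. Their mean is $0.3$, so society does not object, and the college earns $0.04$.

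Now suppose each point of score takes a little effort, and there is no noise. A test-mandatory college announces a cutoff of $0.6$. Students who cannot reach it all score zero. The college earns $0.04$ without waiving anyone's score.

**A less selective college.** Let $\theta^c=0.3$ and $\theta^s=0.7$. When scores equal potential, test mandatory earns $0.205$ and test optional does no better. With effort, a cutoff of $0.4$ leads every student above $0.4$ to score exactly $0.4$. Their mean potential is $0.7$, so again society does not object. The college earns $0.24$, the most that any information structure allows.

**Safety margins.** Keep the cutoff of $0.4$ and add noise $\sigma\varepsilon$, where $\varepsilon$ has density $e^{-|\varepsilon|}/2$. Let the marginal cost of effort be $\eta e^{-\theta}$. A student comfortably above the cutoff equates marginal benefit and marginal cost by aiming at
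$$0.4+\sigma\log\frac1{2\sigma\eta}+\sigma\theta .$$
All these aims converge to $0.4$ as $\sigma\to0$. But society can subtract the common terms from a score and divide by $\sigma$. It is left with $\theta+\varepsilon$, whatever $\sigma$ and $\eta$ may be. In the limit it objects to half of the admissions.

Could a more elaborate policy undo this leak? Proposition 4 shows that it cannot. In either testing regime, the best limiting payoff from monotonic policies is below $0.236$.

## 3. A Model of Admissions with Effort

### 3.1. Model Primitives

DFK's problem separates across a student's non-test observables. I fix one observable and omit it. I write $x^+=\max\{x,0\}$ and $\mathbb E[X;B]=\mathbb E[X\mathbf 1_B]$.

**Potential, aims, and scores.** The student privately knows her potential $\theta\in[0,1]$. It has a continuous, strictly positive density $f$ with maximum $\bar f$. She chooses an *aim* $m\in[0,\theta]$ and receives the score
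$$t=m+\sigma\varepsilon .$$
She maximizes her admission probability less $\gamma(\theta)m$, where
$$\gamma(\theta)=\eta e^{-h(\theta)},\qquad 0<\eta\le 1/4 .$$
The function $h$ is strictly increasing and $L$-Lipschitz, with $h(0)=0$.

**Noise.** The noise $\varepsilon$ is independent of $\theta$. It has distribution function $G$, upper tail $\bar G=1-G$, and an even, continuous density $g$. I assume that on $(0,\infty)$ the derivative $g'$ exists and $-g'$ is strictly positive and log-concave. Normal, logistic, and Laplace noise all qualify.

The assumption makes $g$ log-concave (Appendix A.1), so $\ell:=-g'/g$ is nondecreasing on $(0,\infty)$. Define
$$\lambda:=\lim_{z\to\infty}\ell(z)\in(0,\infty],\qquad \kappa:=\frac1{2g(0)} .$$
The tails are *exponential* if $\lambda<\infty$. Standard logistic and Laplace noise have $\lambda=1$, and normal noise has $\lambda=\infty$. Throughout, $0<\sigma\le\sigma_0:=\min\{g(1),\ell(1)/L\}$.

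**Admissions policies.** Before the student acts, the college commits to an imputation $\tau\in[-\infty,\infty]$ and a nondecreasing acceptance rule $\alpha$. As in DFK, the student submits her score if and only if $t>\tau$. The college and society see the *record* $\hat t=\max\{t,\tau\}$, and she is admitted ($A=1$) with probability $\alpha(\hat t)$. Test mandatory means $\tau=-\infty$. Test optional allows any $\tau$.

**Preferences.** Admission gives the college $u^c(\theta)=\theta-\theta^c$ and society $u^s(\theta)=\theta-\theta^s$, where $\theta^c,\theta^s\in(0,1)$. Rejection gives both zero. The college is *more selective* if $\theta^c>\theta^s$ and *less selective* if $\theta^c<\theta^s$.

Society understands the student's strategy and forms $\hat u=\mathbb E[u^s\mid\hat t]$. Its disagreement with the decision is $\hat u^+-A\hat u$. The college maximizes the expectation of $Au^c$ less $\delta>0$ times that disagreement.

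Let $V^M$ and $V^O$ be the suprema of the college's payoff under test mandatory and test optional. All bounds below hold for every selection of optimal aims. Constants in $O(\cdot)$ do not depend on $\sigma$ or the policy. They do not depend on $\eta$ either, except where $\eta$ is said to be fixed.

### 3.2. Discussion of the Model

At $\eta=\sigma=0$, with each student aiming at her potential, this is DFK's model with flexible imputation. Giving both utilities slope one only rescales the payoff and $\delta$.

Two features matter. Giving up produces the same score distribution for everyone, as when students guess at random. And the aim is chosen before the noise is realized, so a student cannot trim a score after seeing it. Monotonic acceptance, which DFK adopt from Chan and Eyster (2003), says that a higher score never hurts.

### 3.3. Benchmarks

For a signal $Y$, let $W(Y):=\mathbb E\big[(\mathbb E[u^s\mid Y])^+\big]$ be society's payoff if it could decide on the basis of $Y$. Let $v:=u^c+\delta u^s$, which vanishes at the ex-post bar $\theta^*:=(\theta^c+\delta\theta^s)/(1+\delta)$. The college's payoff is
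$$\mathbb E[Av]-\delta W(\hat t).\tag{1}$$

The analysis reduces every policy to the following signals. For $a\in(0,1]$ and a measurable real function $z$, let
$$Y_{a,z}:=\begin{cases}\varnothing&\text{if }\theta\le a,\\ z(\theta)+\varepsilon&\text{if }\theta>a.\end{cases}$$
Set $Y_{0,z}\equiv\varnothing$, since no one tries when everyone is admitted. Define
$$J(a,z):=\mathbb E[v;\theta>a]-\delta W(Y_{a,z}),\qquad \Gamma(z):=\max_{a\in[0,1]}J(a,z).$$
So $\Gamma(z)$ is the best payoff from admitting the types above a threshold, when rejected types are pooled and admitted types reveal $z(\theta)+\varepsilon$.

Define $\hat J(a)$ in the same way, with $\theta$ itself revealed in place of $z(\theta)+\varepsilon$. DFK's Propositions 1–3 give the college's payoffs in their model:
$$\hat V^M=\mathbb E[v^+]-\delta\,\mathbb E[(u^s)^+],\qquad \hat V^O=\max_{a\in[0,1]}\hat J(a).$$
Finally, let $V^I$ be the college's best payoff if it could choose any public signal of $\theta$. This *information-design payoff* bounds every admissions policy.

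**Lemma 1.** *For every $z$:*

1. *$\hat V^O\le\Gamma(z)\le\Gamma(0)=V^I$.*
2. *If the college is more selective, then $\hat V^O=V^I$, and $J(\cdot,z)$ and $\hat J$ have the same unique maximizer.*
3. *If the college is less selective, then $\Gamma(z)>\hat V^M$.*

*Moreover, $\Gamma(\rho h)$ is continuous and nonincreasing in $\rho\ge0$, and it tends to $\hat V^O$ as $\rho\to\infty$.*

## 4. How Much Can a College Hide?

### 4.1. Students' Aims

Any policy amounts to a random cutoff. The map $t\mapsto\alpha(\max\{t,\tau\})$ is nondecreasing and constant up to $\tau$. So, except at countably many scores, it equals $\Pr(K<t)$ for a random variable $K\in\{-\infty\}\cup[\tau,\infty]$. Take $K$ independent of $(\theta,\varepsilon)$ and set $A=\mathbf 1\{t>K\}$. The admission probability from aim $m$ satisfies
$$P(m)=\mathbb E\,G\Big(\frac{m-K}\sigma\Big),\qquad \sigma P'(m)=\mathbb E\,g\Big(\frac{m-K}\sigma\Big),\tag{2}$$
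where $g(\pm\infty)=0$. Let $m(\theta)$ denote an optimal aim.

Define the *safety margin* $b(\theta)>0$ by
$$g(b(\theta))=\sigma\gamma(\theta).$$
Facing a deterministic cutoff $k$, a student with an interior aim chooses $k+\sigma b(\theta)$. In score units, the widest margin is
$$r:=\sigma b(1)=O\Big(\sigma\log\frac1{\sigma\eta}\Big).\tag{3}$$

The first lemma about aims says that a deterministic cutoff brings positive aims as close together as they can be.

**Lemma 2.** *Under any policy, $m(\cdot)$ is nondecreasing. If $\theta<\theta'$ and $m(\theta)>0$, then*
$$m(\theta')-m(\theta)\ge\sigma\,[\,b(\theta')-b(\theta)\,].$$

To bring two types together, the college needs the marginal return to effort to fall quickly from one type's marginal cost to the other's. By (2), that return is a mixture of shifted noise densities. No mixture falls between two given levels faster than a single density does.

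The next lemma says that luck decides few applications.

**Lemma 3.** *Under any policy,*
$$\Pr\big(\mathbf 1\{t>K\}\ne\mathbf 1\{m(\theta)>K\}\big)\le\kappa\sigma(\eta+\bar f).$$

A student whose outcome often turned on luck would have a high return to effort. She would then aim higher, unless she were already at her potential, and few students can be in that position.

### 4.2. The Value of Test Optional

**Proposition 1.** *For all $\sigma\le\sigma_0$ and $\eta\in(0,1/4]$,*
$$\Gamma(b)-(1+2\delta)(2\bar f r+\kappa\sigma\eta)\ \le\ V^M\ \le\ V^O\ \le\ \Gamma(b)+(1+2\delta)\kappa\sigma(\eta+\bar f).$$
*In particular, $V^O-V^M=O(r)$. The lower bound is secured by a deterministic cutoff or by admitting everyone.*

For the upper bound, fix the realized cutoff $K$. By Lemma 3, the admitted students are nearly an upper interval of types. Unless everyone is admitted, they exert effort and submit their scores. By Lemma 2, those scores are worth at least as much to society as $b(\theta)+\varepsilon$. For the lower bound, a mandatory test with a plain cutoff reveals little more than this.

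When is the effort cost small enough for DFK's gain to return? The next result answers this in the case most favorable to test optional.

**Proposition 2.** *Suppose the college is more selective and $\mathbb E[\theta\mid\theta\le\theta^c]\le\theta^s$, so that test optional attains the first best in DFK. There are $c,\sigma_1>0$ such that*
$$V^O-V^M\ge c\min\{1,r\}\qquad\text{whenever }\eta\le\sigma\le\sigma_1 .$$
*Hence, along any sequence of $(\sigma,\eta)$ with $\sigma\to0$, the gain $V^O-V^M$ vanishes if and only if $r\to0$.*

The gain comes from near misses. Students a little below the cutoff try anyway, in the hope of good luck. Most fail, with scores that show society would have taken them. An optional test hides those scores.

Under normal noise, $r\to0$ if and only if $\sigma^2\log(1/\eta)\to0$. So even an effort cost of $\sigma^{100}$ eliminates the gain in the limit.

### 4.3. Precise Tests

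Adding a constant to $b$ does not change what $b(\theta)+\varepsilon$ reveals. As $\sigma\to0$, the difference $b(\theta)-b(0)$ converges to $h(\theta)/\lambda$, read as zero if $\lambda=\infty$.

**Proposition 3.** *Let $\sigma\to0$ and $r\to0$, as happens when $\eta$ is fixed.*

1. *Both $V^M$ and $V^O$ converge to $\Gamma(h/\lambda)$.*
2. *Suppose $J(\cdot,h/\lambda)$ has a unique maximizer $a^\dagger$. In either regime, any sequence of policies whose payoffs converge to $\Gamma(h/\lambda)$ has $\Pr(A\ne\mathbf 1\{\theta>a^\dagger\})\to0$.*

The limit depends on the ratios between students' effort costs, but not on their level. By Lemma 1, it lies between DFK's test-optional payoff and the information-design payoff. Neither bound can be improved: the upper one is reached when $\lambda=\infty$, and the lower one is approached when $\lambda<\infty$ and $h$ is scaled up.

**College is more selective than society.** Here the limit is $\hat V^O$, and the test-mandatory college admits the class that DFK's test-optional college admits. Requiring scores therefore does nothing for society in the limit.

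**College is less selective than society.** Here the limit strictly exceeds $\hat V^M$. So it strictly exceeds $\hat V^O$ whenever test optional is of no help in DFK. The remaining question is how close it comes to $V^I$.

Say that *social pressure binds* if the college is less selective and
$$\mathbb E[\theta\mid\theta>\theta^c]<\theta^s<\mathbb E[\theta\mid\theta>\theta^*].$$
Then there is a unique $a^\circ\in(\theta^c,\theta^*)$ with $\mathbb E[\theta\mid\theta>a^\circ]=\theta^s$. An information designer admits the types above $a^\circ$, leaving society just indifferent. Let
$$q:=\frac{a^\circ-\theta^c}{\delta(\theta^s-a^\circ)}\in(0,1),\qquad H:=\mathbb E[u^sh;\theta>a^\circ],$$
$$\Lambda(z):=\delta\,\mathbb E\Big[u^s(\theta)\,G\big(G^{-1}(1-q)+z(\theta)-z(a^\circ)\big);\ \theta>a^\circ\Big].$$

**Proposition 4.** *Suppose social pressure binds. Fix $\eta$, let $\sigma\to0$, and let $j\in\{M,O\}$.*

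1. *If the noise has exponential tails, then*
$$\lim\,(V^I-V^j)\ \ge\ \min\{\Lambda(h/\lambda),\ V^I-\mathbb E[v]\}\ >\ 0 .$$
2. *If the noise is standard normal, with density $\varphi$ and distribution function $\Phi$, then $H>0$ and*
$$V^I-V^j=(1+o(1))\,\frac{\delta H\,\varphi(\Phi^{-1}(q))}{\sqrt{2\log(1/\sigma)}} .$$

Since society is indifferent about the designer's admitted pool, any news about its members turns society against some of them. The college must either bear that disagreement or admit fewer students.

In the second example of Section 2, $a^\circ=0.4$, $q=1/3$, and $\mathbb E[v]=0$. Part 1 then gives a shortfall of at least $(1.3e^{-0.6}-0.7)/3>0.004$. Under normal noise the shortfall does vanish, but halving it requires, asymptotically, replacing $\sigma$ by $\sigma^4$.

## 5. Further Results

### 5.1. Outside Stakes

Suppose a third party pays a prize $\beta\in(0,1]$, in units of the value of admission, to any student whose score exceeds $\theta^s$. The award is confidential, so the college and society still see only the record.

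**Proposition 5.** *With the prize,*
$$V^M=\hat V^M+O(\sigma+\eta/\beta),\qquad V^O=\hat V^O+O(\sigma+\eta/\beta),$$
*with constants that do not depend on $\beta$.*

The prize leads students to show which side of society's bar they are on, and society needs to know nothing more. A mandate and a prize are thus complements. The prize makes scores informative, and the mandate keeps them from being withheld. The prize can be small, so long as the effort cost is much smaller.

### 5.2. Non-Monotonic Acceptance Rules

In DFK, monotonicity costs the college nothing. Here it is the source of the shortfall in Proposition 4, part 1.

**Proposition 6.** *Fix $\eta$ and suppose there is no prize. If a test-mandatory college may admit exactly the scores in a bounded interval of its choice, its best payoff converges to $V^I$ as $\sigma\to0$.*

When both good and bad luck can cause rejection, the students who can reach the interval all aim at its middle. Differences in their effort costs then barely move their aims.

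## 6. Conclusion

When scores take effort and serve only one college, the admission rule determines what the scores reveal. With a precise test, a plain cutoff then does about as well as any test-optional policy. What remains visible is the difference between admitted students' safety margins, which no monotonic policy can remove.

These results do not show that social pressure fails to explain actual test-optional policies. They show that the explanation needs some reason for students to try beyond what the college rewards. Proposition 5 supplies one, and scores that are shared among many institutions plausibly have such outside stakes.

The analysis has limits. Its bounds are informative only when the noise is small. It also uses linear costs, a common lowest aim, and an effort cost that is determined by potential. I have not solved the model in which potential and effort cost vary separately, or in which several colleges set cutoffs on the same test.

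# Appendix

## A. Proofs

### A.1. Preliminaries

Note that $|u^c|,|u^s|\le1$ and $|v|\le1+\delta$. Write $S(a):=\mathbb E[u^s;\theta>a]$.

**Noise and margins.** The upper-tail integral of an integrable log-concave function is log-concave (Bagnoli and Bergstrom, 2005). So $g(z)=\int_z^\infty(-g')$ is log-concave on $(0,\infty)$. As $g$ is even and decreasing in $|z|$, it is log-concave on $\mathbb R$. By the same fact, the hazard rate $g/\bar G$ is nondecreasing. Hence
$$\bar G(z)\le\kappa g(z),\qquad \bar G(z+d)\le e^{-d/\kappa}\,\bar G(z)\qquad(z,d\ge0).\tag{4}$$

Since $\sigma\le g(1)$, we have $b\ge1$, $r\ge\sigma$, and $\kappa\sigma<1/2$. The definition of $b$ gives
$$\int_{b(\theta)}^{b(\theta')}\ell(z)\,dz=h(\theta')-h(\theta).\tag{5}$$
Thus $b$ is increasing, and $\sigma b$ is $1$-Lipschitz because $\sigma L\le\ell(1)$. Also $\ell(1)(b(1)-1)\le\log[g(1)/(\sigma\gamma(1))]$, which proves (3).

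**Society's value.** $W(Y)$ is the maximum of $\mathbb E[\psi(Y)u^s]$ over functions $\psi$ with values in $[0,1]$. So garbling weakly lowers $W$, and
$$|W(Y)-W(Y')|\le\Pr(Y\ne Y').\tag{6}$$
For $a>0$,
$$W(Y_{a,z})=(S(0)-S(a))^++\int_{\mathbb R}\Big(\int_a^1u^s(\theta)\,g(y-z(\theta))f(\theta)\,d\theta\Big)^+dy.\tag{7}$$
This is unchanged when a constant is added to $z$. Since $\int|g(y-d)-g(y)|\,dy\le2\min\{1,g(0)|d|\}$,
$$|W(Y_{a,z})-W(Y_{a,z'})|\le2\,\mathbb E\big[\min\{1,g(0)|z-z'|\};\theta>a\big].\tag{8}$$

**Lemma 4.** *If $z$ and $z'-z$ are nondecreasing on $(a,1]$, then $W(Y_{a,z'})\ge W(Y_{a,z})$.*

**Proof.** The values are equal if $a=0$ or $a\ge\theta^s$. Otherwise, divide the inner integral in (7) by $g(y-z(\theta^s))$. By log-concavity, the ratio $g(y-z(\theta))/g(y-z(\theta^s))$ is nondecreasing in $y$ when $u^s(\theta)>0$ and nonincreasing when $u^s(\theta)<0$. So, on real signals, society optimally accepts when $y>y_0$, for some $y_0\in[-\infty,\infty]$.

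Under $z'$, let society use the threshold $y_0+z'(\theta^s)-z(\theta^s)$ and treat $\varnothing$ as before. Types above $\theta^s$ are then accepted weakly more often, and types below it weakly less often. ∎

### A.2. Proof for Section 3

**Proof of Lemma 1.** *Part 1.* Garbling gives $\hat J(a)\le J(a,z)\le J(a,0)$, with equality at $a=0$. By (7), equality also holds on $[\theta^s,1]$. Moreover,
$$J(a,0)=\mathbb E[u^c;\theta>a]-\delta(-S(a))^+-\delta(S(0)-S(a))^+,\tag{9}$$
which is continuous on $[0,1]$. By (6), $J(\cdot,z)$ and $\hat J$ are continuous on $(0,1]$. They are therefore upper semicontinuous on $[0,1]$ and attain their maxima.

Under any public signal, the decision $A$ is a garbling of that signal. So the payoff is at most
$$\mathbb E[Av]-\delta W(A)=\mathbb E[Au^c]-\delta(-\mathbb E[Au^s])^+-\delta(S(0)-\mathbb E[Au^s])^+ .$$
This is nondecreasing in $\mathbb E[Au^c]$ and in $\mathbb E[Au^s]$. For given $\mathbb E[A]$, admitting the highest types maximizes both. Hence $V^I\le\Gamma(0)$, and the signals $Y_{a,0}$ attain this bound.

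*Part 2.* Expression (9) is strictly increasing on $[0,\theta^s]$. On $[\theta^s,1]$ it equals
$$\min\big\{\mathbb E[u^c;\theta>a],\ \mathbb E[v;\theta>a]-\delta S(0)\big\},$$
a minimum of two strictly quasiconcave functions. So it has a unique maximizer, which lies where $\hat J=J(\cdot,z)=J(\cdot,0)$.

*Part 3.* Here $\theta^*<\theta^s$ and $\hat J(\theta^*)=\hat V^M$. Since $g>0$, every real value of $Y_{\theta^*,z}$ leaves positive probability on both sides of $\theta^s$. Thus $W(Y_{\theta^*,z})<\mathbb E[(u^s)^+]$, and $J(\theta^*,z)>\hat V^M$.

*Final claim.* Continuity follows from (8), and monotonicity from Lemma 4. Letting society accept real signals above $\rho h(\theta^s)$ gives, for every $a$,
$$J(a,\rho h)-\hat J(a)\le\delta\,\mathbb E\,\bar G\big(\rho|h(\theta)-h(\theta^s)|\big).$$
The right side tends to zero as $\rho\to\infty$. ∎

### A.3. Proofs for Section 4

**Proof of Lemma 2.** Take $\theta<\theta'$ with aims $m$ and $m'$. If $m>m'$, both aims are feasible for both types, so
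$$\gamma(\theta)(m-m')\le P(m)-P(m')\le\gamma(\theta')(m-m').$$
This contradicts $\gamma(\theta')<\gamma(\theta)$. Hence $d:=(m'-m)/\sigma\ge0$.

Now let $m>0$. If $m'=\theta'$, then $m'-m\ge\theta'-\theta$, and the claim holds because $\sigma b$ is $1$-Lipschitz. Otherwise the lower type can reduce her aim and the higher type can raise hers, so
$$\sigma P'(m)\ge g(b(\theta)),\qquad \sigma P'(m')\le g(b(\theta')).$$

Define $T$ on $[0,g(0)]$ by $T(0)=0$ and $T(g(z))=g(z+d)$ for $z\ge0$. It is continuous and increasing. Its derivative at $g(z)$ is $g'(z+d)/g'(z)$, which is nonincreasing in $z>0$ because $-g'$ is log-concave. As $g$ is decreasing there, $T$ is convex.

For every real or infinite $x$, we have $g(x+d)\ge g(|x|+d)=T(g(x))$. So (2) and Jensen's inequality give
$$g(b(\theta'))\ \ge\ \sigma P'(m')\ \ge\ \mathbb E\,T\Big(g\Big(\frac{m-K}\sigma\Big)\Big)\ \ge\ T(\sigma P'(m))\ \ge\ g(b(\theta)+d).$$
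Therefore $d\ge b(\theta')-b(\theta)$. ∎

**Proof of Lemma 3.** Given $\theta$ and $K$, the two indicators differ with probability $\bar G(|m(\theta)-K|/\sigma)$. By (4) and (2), the overall probability is at most $\kappa\sigma\,\mathbb E[P'(m(\theta))]$. Either $m(\theta)=\theta$ or $P'(m(\theta))\le\gamma(\theta)\le\eta$. Hence
$$\mathbb E[P'(m(\theta))]\le\eta+\bar f\int_0^1P'(\theta)\,d\theta\le\eta+\bar f.\qquad∎$$

**Proof of Proposition 1.** Test optional includes test mandatory, so $V^M\le V^O$.

*Upper bound.* Fix a policy and a realization $k$ of $K$. By Lemma 2, the set $\{\theta:m(\theta)>k\}$ is an interval $(a(k),1]$, up to its endpoint. Let $e_k$ be the probability that $\mathbf 1\{t>k\}\ne\mathbf 1\{m(\theta)>k\}$. I claim that
$$W(\hat t)\ge W(Y_{a(k),b})-e_k .$$

If $a(k)\in\{0,1\}$, the signal on the right is uninformative and the claim holds. Otherwise some aims lie above $k$ and some do not. So $k$ is finite, $k\ge0$, and $k\ge\tau$. The record therefore determines the signal that equals $t/\sigma$ when $t>k$ and $\varnothing$ otherwise. This signal differs from $Y_{a(k),m/\sigma}$ with probability $e_k$. Aims on $(a(k),1]$ are positive, so $m/\sigma-b$ is nondecreasing there by Lemma 2. The claim follows from (6) and Lemma 4.

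Consequently,
$$\mathbb E[v;t>k]-\delta W(\hat t)\le J(a(k),b)+(1+2\delta)e_k .$$
Averaging over $k$ and using (1) and Lemma 3, the policy's payoff is at most
$$\mathbb E[J(a(K),b)]+(1+2\delta)\kappa\sigma(\eta+\bar f).\tag{10}$$
The first term is at most $\Gamma(b)$.

*Lower bound.* If the college admits everyone, all students aim at zero and the payoff is $J(0,b)$. For $a\in(0,1]$, consider test mandatory with admission if and only if $t>a$. The student's objective has derivative $g((m-a)/\sigma)/\sigma-\gamma(\theta)$. This is positive when $|m-a|<\sigma b(\theta)$ and negative when $|m-a|>\sigma b(\theta)$.

- A type $\theta\le a-r$ aims at zero. Since then $a\ge r$, she is admitted with probability at most $\bar G(b(1))\le\kappa\sigma\eta$.
- A type $\theta\ge a+r$ aims at either zero or $a+\sigma b(\theta)$. The former gives her at most $1/2$. The latter gives her at least $1-\kappa\sigma\eta-\eta>1/2$. She chooses the latter and is rejected with probability at most $\kappa\sigma\eta$.

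The remaining types have mass at most $2\bar fr$. So $\Pr(A\ne\mathbf 1\{\theta>a\})\le2\bar fr+\kappa\sigma\eta$.

Except for those remaining types, the score equals the signal that is $\sigma\varepsilon$ for $\theta\le a$ and $a+\sigma(b(\theta)+\varepsilon)$ for $\theta>a$. That signal is a garbling of $Y_{a,b}$. By (6), $W(t)\le W(Y_{a,b})+2\bar fr$. Substituting into (1) and maximizing over $a$ gives the lower bound. ∎

**Proof of Proposition 2.** A student can aim at her potential at a cost of at most $\eta$, so $0\le P(\theta)-P(m(\theta))\le\eta$. Comparing $t$ first with $\theta+\sigma\varepsilon$ and then with $\theta$ gives, under any policy,
$$\Pr\big(\mathbf 1\{t>K\}\ne\mathbf 1\{\theta>K\}\big)\le\eta+\bar f\sigma\,\mathbb E|\varepsilon|.\tag{11}$$
Let $\eta\le\sigma$ with $\sigma$ small, so that this bound is $O(\sigma)$. Write $U(k):=\mathbb E[u^c;\theta>k]$. The first best is $U(\theta^c)$.

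*Test optional.* Set $\tau=\theta^c$ and admit exactly the submitters. By (11), outside an event of probability $O(\sigma)$, the submitters are the types above $\theta^c$. Society wants all of those types, and it weakly prefers to reject the pool of the others. So (6) gives $W(\hat t)\le S(\theta^c)+O(\sigma)$. By (1), $V^O\ge U(\theta^c)-O(\sigma)$.

*Test mandatory.* Fix any policy. Let
$$\Delta:=\tfrac15\min\{\theta^c-\theta^s,\,1-\theta^c\},\qquad I:=[\theta^c-\Delta,\theta^c+\Delta].$$
By (11), the payoff is at most $\mathbb E[U(K)]+O(\sigma)$. If $\Pr(K\notin I)\ge1/4$, this falls short of $U(\theta^c)$ by a positive constant.

Otherwise a median $k_0$ of $K$ lies in $I$, and $\Pr(\theta^c-\Delta\le K\le k_0)\ge1/4$. Define $R$ by $\bar G(R)=9\eta$, so that $R\ge1$ for small $\sigma$. Let $s:=\min\{\Delta,\sigma R\}$ and $y:=\theta^c-3\Delta$.

Take $\theta\in[k_0-s,k_0]$ and $k\in[\theta^c-\Delta,k_0]$, and put $x:=(k-\theta)^+/\sigma\le R$. Then $(k-y)/\sigma\ge x+\Delta/\sigma$. By (4), for small $\sigma$,
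$$\bar G\Big(\frac{k-\theta}\sigma\Big)-\bar G\Big(\frac{k-y}\sigma\Big)\ge\frac{\bar G(x)}2\ge\frac{9\eta}2 .$$
For all other $k$ the left side is nonnegative. Thus $P(\theta)-P(y)\ge9\eta/8>\eta$, and type $\theta$ aims above $y$.

Her admission probability is at most $P(k_0)\le3/4$. So she is rejected with a score above $y-\Delta$ with probability at least $1/4-\bar G(\Delta/\sigma)\ge1/8$. Also $u^s(\theta)\ge3\Delta$. By contrast, a type below $\theta^s$ scores above $y-\Delta$ with probability at most $\bar G(\Delta/\sigma)=O(\sigma)$. Expected disagreement is therefore at least
$$\mathbb E\big[(1-A)u^s;\ t>y-\Delta\big]\ge\tfrac38\,\Delta\,s\min f-O(\sigma).$$
Combining the two cases, $V^M\le U(\theta^c)-c'\min\{1,\sigma R\}+O(\sigma)$ for some $c'>0$.

*Comparing $\sigma R$ with $r$.* We have $g(R+1)\le\bar G(R)=9\eta$. Log-concavity gives $g(3z)\le g(z)^3/g(0)^2$. So, for small $\sigma$,
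$$g(3(R+1))\le(9\eta)^3/g(0)^2\le\eta^2e^{-h(1)}\le\sigma\gamma(1).$$
Hence $b(1)\le3(R+1)\le6R$. As $b(1)\to\infty$ uniformly in $\eta$ when $\sigma\to0$, the $O(\sigma)$ terms are negligible relative to $\min\{1,r\}$. This proves the inequality.

The last claim follows from this inequality and Proposition 1, since $\eta>\sigma$ implies $r=O(\sigma\log(1/\sigma))$. ∎

**Proof of Proposition 3.** By (5),
$$h(\theta)/\lambda\le b(\theta)-b(0)\le h(\theta)/\ell(b(0)).$$
Since $b(0)\to\infty$, we have $b-b(0)\to h/\lambda$ uniformly. By (8), $J(\cdot,b)\to J(\cdot,h/\lambda)$ uniformly. Proposition 1 now gives part 1.

For part 2, bound (10) implies $\mathbb E[J(a(K),h/\lambda)]\to\Gamma(h/\lambda)$. By upper semicontinuity and uniqueness, $J(\cdot,h/\lambda)$ is bounded away from its maximum outside any neighborhood of $a^\dagger$. So $a(K)\to a^\dagger$ in probability. By Lemma 3, $A=\mathbf 1\{\theta>a(K)\}$ with probability tending to one, and the claim follows. ∎

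**Proof of Proposition 4.** Here $S$ is negative and increasing on $[0,a^\circ)$, and nonnegative on $[a^\circ,1]$. So $S(a)\ge S(0)$ for all $a$, and the first term in (7) is zero. By (9), $J(a,0)$ equals $\mathbb E[v;\theta>a]$ for $a\le a^\circ$, where it is strictly increasing. It equals $\mathbb E[u^c;\theta>a]$ for $a\ge a^\circ$, where it is strictly decreasing. Hence, for every $z$,
$$V^I=\mathbb E[v;\theta>a^\circ]>\mathbb E[v]=J(0,z).$$

Let $z$ be strictly increasing, and put
$$p(\theta):=G\big(G^{-1}(1-q)+z(\theta)-z(a^\circ)\big).$$
By applying a threshold to $Y_{a,z}$, society can accept each type $\theta>a$ with probability $p(\theta)$. So for $a>0$,
$$J(a,z)\le\mathbb E\big[u^c+\delta(1-p)u^s;\ \theta>a\big].$$
The integrand vanishes at $a^\circ$, by the definition of $q$. It is increasing below $\theta^s$ and positive above $\theta^s$. The right side is therefore largest at $a=a^\circ$, where it equals $V^I-\Lambda(z)$. Thus
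$$V^I-\Gamma(z)\ge\min\{\Lambda(z),\ V^I-\mathbb E[v]\}.\tag{12}$$

Because $S(a^\circ)=0$,
$$\Lambda(z)=\delta\,\mathbb E\big[u^s(\theta)(p(\theta)-p(\theta^s));\theta>a^\circ\big]>0 .$$
The same argument gives $H>0$. Part 1 follows from (12) and Proposition 3.

For part 2, let $\rho:=1/b(0)$. Then $\rho\sim1/\sqrt{2\log(1/\sigma)}$ and $r=o(\rho)$. Also $b=\sqrt{b(0)^2+2h}=b(0)+\rho h+O(\rho^3)$. By Proposition 1 and (8), $V^j=\Gamma(\rho h)+o(\rho)$. Expanding $\Lambda$ in (12) gives
$$V^I-\Gamma(\rho h)\ge\rho\,\delta H\varphi(\Phi^{-1}(q))-O(\rho^2).$$

For the reverse inequality, set $x:=H\Phi^{-1}(1-q)$ and $a:=a^\circ+\rho x/S'(a^\circ)$, where $S'(a^\circ)=-u^s(a^\circ)f(a^\circ)>0$. Then $S(a)=\rho x+o(\rho)$. Since $v(a^\circ)/u^s(a^\circ)=\delta(1-q)$,
$$\mathbb E[v;\theta>a]=V^I+\rho\,\delta(1-q)x+o(\rho).$$
By Taylor's theorem, $\varphi(y-\rho h(\theta))$ differs from $\varphi(y)(1+\rho h(\theta)y)$ by $O(\rho^2)$ in $L^1(dy)$, uniformly in $\theta$. So (7) gives
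$$W(Y_{a,\rho h})=\rho\,\mathbb E[(x+H\varepsilon)^+]+o(\rho)=\rho\big[(1-q)x+H\varphi(\Phi^{-1}(q))\big]+o(\rho).$$
Therefore $J(a,\rho h)=V^I-\rho\,\delta H\varphi(\Phi^{-1}(q))+o(\rho)$. ∎

### A.4. Proofs for Section 5

**Proof of Proposition 5.** The probabilities of admission and of winning the prize are both nondecreasing in the aim. Relative to aiming at her potential, a student therefore gives up at most $\eta$ of the former and at most $\eta/\beta$ of the latter. Let $\xi:=\sigma+\eta/\beta$. As in (11), outside an event of probability $O(\xi)$, $t$ and $\theta$ lie on the same side of $K$ and on the same side of $\theta^s$.

Under test mandatory it follows that $W(t)=\mathbb E[(u^s)^+]+O(\xi)$ and $\mathbb E[Av]=\mathbb E[v;\theta>K]+O(\xi)$. Maximizing over $K$ gives the first claim.

Under test optional, condition on $K=k$. If $k$ is finite, the record reveals whether $t\le k$ and, if not, whether $t>\theta^s$. With $\theta$ in place of $t$, this signal is worth
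$$(\mathbb E[u^s;\theta\le k])^++\mathbb E[(u^s)^+;\theta>k]\tag{13}$$
to society. For $k\in(0,1)$, this is the value that appears in $\hat J(k)$. For other $k$, use $W(\hat t)\ge S(0)^+$, the value that appears in $\hat J(0)$ and $\hat J(1)$. Applying (6) and averaging over $k$ gives $V^O\le\hat V^O+O(\xi)$.

Conversely, setting $\tau=\infty$ and admitting everyone yields $\hat J(0)$. For $a\in(0,1]$, set $\tau=a$ and admit exactly the submitters. Outside an event of probability $O(\xi)$, the record agrees with a signal that pools exactly the types below $a$. Such a signal is worth at most (13) with $k=a$. So the payoff is at least $\hat J(a)-O(\xi)$. ∎

**Proof of Proposition 6.** Fix $a\in(0,1)$ and $R$ with $\bar G(R)<1/4$. Admit the scores in $(a,a+2\sigma R)$. Write an aim as $m=a+\sigma(R+z)$. Its admission probability is $\omega(z):=G(z+R)-G(z-R)$. The function $\omega$ is continuous and vanishes at infinity. It is uniquely maximized at zero, where $\omega(0)=1-2\bar G(R)>1/2$.

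Take $\theta>a$. For small $\sigma$ she can choose $z=0$, so her optimal $z(\theta)$ satisfies
$$\omega(0)-\omega(z(\theta))\le\eta\min\{1,\sigma|z(\theta)|\}.$$
Since $\eta\le1/4$, we have $\omega(z(\theta))>1/4$, so $z(\theta)$ stays bounded. The right side then vanishes as $\sigma\to0$, and hence $z(\theta)\to0$.

The marginal return to effort is at most $g((m-a)/\sigma)/\sigma$, so types below $a-r$ aim at zero. Outside an event of probability at most $\bar fr$, the score thus agrees with a garbling of $Y_{a,z}$. By (6), (8), and dominated convergence, $W(t)\le W(Y_{a,0})+o(1)$.

The admission probability tends to $\omega(0)$ for $\theta>a$ and to zero for $\theta<a$. So the payoff is at least $J(a,0)-2(1+\delta)\bar G(R)-o(1)$. Letting $R\to\infty$ and taking the supremum over $a$ gives $V^I$, by continuity of (9). No rule can exceed $V^I$. ∎
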